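# Optimal Inspection Under Environment-Driven Degradation: A Factor-Two Rule and Sharp Cost Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the joint inspection and replacement of a unit whose wear rate is modulated by an exogenous Markov environment and is bounded away from zero and infinity. The unit fails at a fixed wear level, and failures announce themselves. Inspections cost $\kappa$ each and may be scheduled adaptively. A policy is judged by its excess discounted cost over free continuous monitoring.

Suppose that inspections reveal the environment and that $\kappa$ does not exceed the extra cost of a failure. We show that, in every such environment, inspecting at a discount-adjusted quantile of the remaining life, and replacing optimally for that schedule, incurs at most twice the minimum excess. The factor is sharp for this rule.

We then determine the minimum excess as $\kappa\to0$. For a finite irreducible Markov chain it is $G\kappa\log(1/\kappa)+O(\kappa)$, where $G$ is explicit and involves graph distances in the transition diagram. When the rate is a nondegenerate diffusion with bounded smooth coefficients and inaccessible endpoints, it is asymptotic to an explicit multiple of $\kappa\log\log(1/\kappa)$. Hiding the environment costs only $O(\kappa)$ for a chain with distinct rates, but raises the leading constant for a diffusion. Explicit policies attain these asymptotics.

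## 1 Introduction

Condition-based maintenance exchanges the cost of measurements for longer service lives and fewer failures. The exchange is delicate when wear is driven by a random environment. A unit that looks safe under present conditions may fail before the next visit if conditions worsen, while frequent visits may cost more than they save.

The objective of this paper is to determine how such a unit should be inspected and what the inspections must cost. Our starting point is the model of Ulukus, Kharoufeh and Maillart [14], in which a finite continuous-time Markov chain (CTMC) modulates a linear wear rate. They prove that threshold replacement is optimal when inspections are free and occur at Poisson times. They name costly inspections and continuous-state environments as directions for further work. We treat both, keeping inspections instantaneous.

Work on this wear model has largely fixed the form of the schedule in advance. Kharoufeh, Finkelstein and Mixon [8] compute availability under periodic inspection, and Booher [4] optimizes the period. Flory, Kharoufeh and Abdul-Malak [6] optimize replacement under periodic inspection in a partially observed environment. For other models, the choice of inspection times goes back to Barlow, Hunter and Proschan [2], Luss [10], and Anderson and Friedman [1]. Because optimal schedules are hard to compute, a common heuristic places the next inspection where the conditional probability of failure reaches a preset level [3, 5, 11, 15]. Yang and Klutke [15] give a distribution-free availability bound for quantile-based schedules. We know of no earlier guarantee for such a rule against the optimal adaptive inspection and replacement policy.

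Two ideas from other fields enter our analysis. Obtaining a factor of two by equating two opposing expected costs is the dual-balancing idea of Levi, Pál, Roundy and Shmoys [9] in inventory control. Iterated logarithms arise in average-case zero finding, where Novak, Ritter and Woźniakowski [12] show that a secant-bisection method needs order $\log\log(1/\varepsilon)$ evaluations. Our problem differs from zero finding in that time cannot be reversed and overshooting the zero is a failure.

We prove three main results, all for wear rates bounded away from zero and infinity and for self-announcing failures.

- Theorem 1 shows that a discount-adjusted quantile rule, with optimal replacements, has at most twice the minimum excess cost. The environment must be Markov and observed at inspections, and an inspection must cost no more than the extra cost of a failure. No monotonicity or ergodicity is needed. With a smaller quantile the factor is arbitrarily close to one for most small $\kappa$ (Corollary 1).
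- Theorem 2 finds the minimum excess for finite irreducible chains to within $O(\kappa)$, which is the cost of a bounded number of inspections per unit.
- Theorem 3 finds its exact first-order asymptotics for the diffusions of Assumption B below, whether the environment is observed or hidden.

By comparison, Poisson inspection has an excess of order at least $\sqrt\kappa$, whatever its rate.

Section 2 describes the degradation process, and Section 3 formulates the decision problem. Section 4 proves the general guarantee, and Section 5 derives the asymptotics. Section 6 evaluates the constants in two examples, and Section 7 concludes.

## 2 Degradation Model

The environment $\{Z_t:t\ge0\}$ is a time-homogeneous process with càdlàg paths in a Polish space $S$. It is strong Markov with respect to a filtration $\{\mathcal F_t\}$, which may include independent randomization at time zero. The wear rate is a measurable function $r:S\to[\underline r,\bar r]$, where $0<\underline r\le\bar r<\infty$. Put

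$$A_t=\int_0^t r(Z_u)\,du ,$$

and let $T_y$ be the time at which $A_t=y$. Then

$$\frac{y'-y}{\bar r}\le T_{y'}-T_y\le\frac{y'-y}{\underline r},\qquad 0\le y\le y'. \tag{1}$$

We scale wear so that the failure threshold is $1$. The *margin* of a unit is one minus its accumulated wear.

Sections 3 and 4 require nothing more. Section 5 considers two classes of environments.

**Assumption A.** *The environment is an irreducible CTMC on $S=\{1,\dots,m\}$. The rates are $r_j=r(j)$, with minimum $\underline r$ and maximum $\bar r$.*

**Assumption B.** *We have $S=(\underline r,\bar r)$, $r(z)=z$, and $dZ_t=\mu(Z_t)\,dt+\sigma(Z_t)\,dB_t$. The coefficients are bounded and twice continuously differentiable on $S$, $\sigma>0$ on $S$, and the endpoints of $S$ are inaccessible.*

Assumption A is the setting of [14]. Assumption B holds, for example, when the rate is a logistic function of an Ornstein–Uhlenbeck process.

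## 3 Markov Decision Process Formulation

The decision epochs are time zero, the inspections and the failures. A new unit is installed at time zero. At each epoch the operator chooses a finite waiting time $h>0$, and one of two things happens.

- If the margin is exhausted strictly before the wait ends, the unit fails and is replaced at once at cost $c_2$. The pending inspection is cancelled.
- Otherwise the unit is inspected at cost $\kappa$, and the operator may replace it at cost $c_1\in(0,c_2)$. Replacement is compulsory if the margin is zero.

Costs are discounted at rate $\alpha>0$. We write $b=c_2-c_1$ for the extra cost of a failure.

In [14], failures are found only at inspections and preventive replacements take effect one period later. We depart from both conventions. If failures were hidden and downtime were free, an operator who controlled the schedule would never inspect.

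A *policy* makes $\mathcal F_t$-measurable decisions at each epoch $t$, and its epochs tend to infinity. A policy is *blind* if it uses only its past epochs, its readings of the margin and the randomization. Blind policies model a hidden environment.

A *step* is the interval between consecutive epochs, and a *cycle* is the service life of one unit. For the $k$th cycle, let

- $\tau_k$ be its end, with $\tau_0=0$;
- $D_k$ be the margin discarded at $\tau_k$, which is zero after a failure;
- $N_k$ be its number of inspections;
- $T_k'$ be the time at which the unit would fail if left alone.

With $s_k=D_1+\dots+D_{k-1}$, we have $T_k'=T_{k-s_k}$ and $\tau_k=T_{k-s_{k+1}}$. Hence $\tau_k\le T'_k\le T_k$.

Fix the initial state $z$. Let $R$, $I$ and $F$ be the expected discounted numbers of replacements (of either kind), inspections and failures. A policy $\pi$ costs $c_1R+\kappa I+bF$. With free continuous monitoring the best possible cost is

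$$V_0=c_1\sum_{k\ge1}\mathbb E_z e^{-\alpha T_k}.$$

The *excess* of $\pi$ over this benchmark is

$$\Delta^\pi(\kappa)=W+\kappa I+bF,\qquad W=c_1\sum_{k\ge1}\mathbb E_z\big[e^{-\alpha\tau_k}-e^{-\alpha T_k}\big]\ge0 . \tag{2}$$

Let $\Delta(\kappa)$ be its infimum over all policies, and $\widetilde\Delta(\kappa)$ its infimum over blind policies.

Throughout, $\Lambda=\log(1/\kappa)$. The letters $c$ and $C$ denote positive constants that do not depend on $\kappa$ or on the policy.

Within one cycle, we denote the epochs by $t_0<\dots<t_N$, the waits by $h_n$, and the margins by $y_0=1,y_1,\dots,y_N$. Thus $y_N$ is the discarded margin. Let $p_n$ be the conditional probability, given $\mathcal F_{t_n}$, that step $n$ ends in failure. Then

$$\mathbb E\sum_{n<N}p_n=\mathbb P(\text{the cycle ends in failure}). \tag{3}$$

Call a policy *cautious* if it always waits at least $y/\bar r$ at margin $y$, and replaces at an inspection exactly when $y\le\kappa$.

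**Lemma 1.** *Let $\kappa\le1/2$.*

*(a) Every policy satisfies $W\ge c\sum_k\mathbb E[e^{-\alpha\tau_k}D_k]$.*

*(b) Under a cautious policy, $y_{n+1}\le(1-\underline r/\bar r)y_n$, each cycle has at most $C\Lambda$ steps, $\tau_k\ge k/(2\bar r)$, and $W\le C\kappa$. Moreover,*

$$I\le\sum_k\mathbb E\big[e^{-\alpha T_k'}N_k\big]+C. \tag{4}$$

*(c) We have $c\kappa\le\Delta(\kappa)\le\widetilde\Delta(\kappa)\le C\kappa\Lambda$.*

*Proof.* Part (a) follows from $T_k-\tau_k\ge D_k/\bar r$.

In (b), the contraction and the bound on the number of steps are immediate. Since every $D_k\le\kappa$, (1) gives $\tau_k\ge k/(2\bar r)$ and $T_k-\tau_k\le k\kappa/\underline r$. Therefore $W\le C\kappa$. An inspection at time $t$ in cycle $k$, with margin $y$, satisfies

$$e^{-\alpha t}\le e^{-\alpha T_k'}+\alpha e^{-\alpha\tau_{k-1}}y/\underline r.$$

The margins in a cycle sum to at most $\bar r/\underline r$, which proves (4).

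For (c), the first cycle ends with an inspection or a failure by time $1/\underline r$, which gives the lower bound. The cautious policy that always waits $y/\bar r$ is blind and never fails. By (b), it gives the upper bound. ∎

For comparison, suppose that inspections form an independent Poisson process of rate $\nu$, so that $I=\nu/\alpha$. With probability at least $e^{-1}$, no inspection occurs in the last $\min\{1/\nu,1/\bar r\}$ time units before $T_1$. On that event the first unit either fails or is discarded with margin at least $c\min\{1,1/\nu\}$. The excess is therefore at least $\kappa\nu/\alpha+c\min\{1,1/\nu\}\ge c\sqrt\kappa$ for $\kappa\le1/2$.

## 4 Structural Results

For $\theta>0$ and a state $(y,z)\in(0,1]\times S$, define the *balanced interval*

$$h_\theta(y,z)=\sup\Big\{h\ge0:\ \mathbb E_z\big[e^{\alpha(h-T_y)};\,T_y<h\big]\le\theta/b\Big\}.$$

Without the exponential factor, this would be the $\theta/b$-quantile of the remaining life. The expectation is non-decreasing and left-continuous in $h$. It vanishes for $h\le y/\bar r$ and tends to infinity. Hence $h=h_\theta(y,z)$ is positive and finite, and

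$$b\,\mathbb E_z\big[e^{-\alpha T_y};T_y<h\big]\ \le\ \theta e^{-\alpha h}\ \le\ b\,\mathbb E_z\big[e^{-\alpha T_y};T_y\le h\big]. \tag{5}$$

A policy is *$\theta$-balanced* if it always waits $h_\theta$. Its only remaining choice is whether to replace. With $h=h_\theta(y,z)$, the optimality equations for that choice are

$$
\begin{aligned}
U(y,z)&=\mathbb E_z\big[e^{-\alpha T_y}\big(c_2+U(1,Z_{T_y})\big);\,T_y<h\big]+e^{-\alpha h}\,\mathbb E_z\big[\kappa+V(y-A_h,Z_h);\,T_y\ge h\big],\\
V(y,z)&=\min\{U(y,z),\ c_1+U(1,z)\},
\end{aligned} \tag{6}
$$

where $U(0,\cdot)=\infty$.

**Lemma 2.** *Value iteration started from zero increases to a solution of (6). The stationary policy $\pi_\theta$ that takes the minimizing action costs no more than any $\theta$-balanced policy.*

*Proof.* Monotone convergence gives the first claim. By induction and the strong Markov property, the $n$th iterate bounds from below the expected cost of the first $n$ steps of any $\theta$-balanced policy. Iterating (6) shows that $\pi_\theta$ costs at most $U(1,z)$. ∎

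The next proof shows that this cost is finite. Since every epoch after time zero costs at least $\min\{\kappa,c_2\}$, the epochs of $\pi_\theta$ then tend to infinity, as required.

**Theorem 1.** *For every environment of Section 2, every initial state, every $\kappa>0$ and every $0<\theta\le b$,*

$$\Delta^{\pi_\theta}(\kappa)\le\Big(1+\frac\kappa\theta\Big)\Delta(\theta).$$

*In particular, if $\kappa\le b$, then $\Delta^{\pi_\kappa}(\kappa)\le2\Delta(\kappa)$.*

*Proof.* Fix any policy $\pi$ of finite cost. On the same environment path, run a $\theta$-balanced policy $\hat\pi$ with the following replacement rule. At an inspection ending its step $(s,s']$, it replaces exactly when $\pi$ has made a replacement during $(s,s']$. This decision is $\mathcal F_{s'}$-measurable.

*Replacements.* We claim that at every epoch of $\hat\pi$, after all actions at that instant, the margin of $\hat\pi$ is at least that of $\pi$. Suppose this holds at $s$. If $\hat\pi$ installs a new unit at $s'$, it holds at $s'$. Otherwise neither policy replaces during the step, and both margins fall by the same amount. This proves the claim.

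Consequently, if the margin of $\hat\pi$ reaches zero at $s'$, then $\pi$ has replaced during $(s,s']$. So $\hat\pi$ obeys the compulsory replacement rule. Also, each of its replacements, including those caused by failures, is matched with a replacement of $\pi$ in the same step. Hence $\hat R\le R$ and $\hat W\le W$.

*Inspections and failures.* Consider a step of $\hat\pi$ that starts at time $s$ with wait $h$. Let $T$ be the time needed to exhaust its margin, so that $s'=s+\min\{h,T\}$. By the first inequality in (5), the conditional expected contribution of this step to $\kappa\hat I+b\hat F$ is at most

$$(\kappa+\theta)e^{-\alpha(s+h)}.$$

Let $H$ be the discounted charge that $\pi$ incurs during $(s,s']$ if each inspection is priced at $\theta$ and each failure at $b$. Let $u>s$ be the time of the inspection that $\pi$ has pending at $s$. Then $u$ is $\mathcal F_s$-measurable, and there are two cases.

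- Suppose $u\le s+h$. The next epoch of $\pi$ occurs by time $\min\{u,s+T\}\le s'$. Since $b\ge\theta$, we get $H\ge\theta e^{-\alpha(s+h)}$.
- Suppose $u>s+h$. On $\{T\le h\}$, the unit of $\pi$ fails by time $s+T=s'$. Thus $H\ge be^{-\alpha(s+T)}\mathbf 1\{T\le h\}$.

By the second inequality in (5), $\mathbb E[H\mid\mathcal F_s]\ge\theta e^{-\alpha(s+h)}$ in both cases. The steps of $\hat\pi$ are disjoint, so summing over them gives

$$\kappa\hat I+b\hat F\le(1+\kappa/\theta)(\theta I+bF).$$

In particular $\hat\pi$ has finite cost, so its epochs tend to infinity. By (2), $\Delta^{\hat\pi}(\kappa)\le(1+\kappa/\theta)\Delta^\pi(\theta)$. Apply Lemma 2 and take the infimum over $\pi$. ∎

Theorem 1 bounds the excess, which is stronger than bounding the total cost. The next result shows that a smaller quantile usually does better still when inspections are cheap.

**Corollary 1.** *Fix an environment of Section 2, an initial state, $\eta\in(0,1)$ and $\varepsilon>0$. As $\bar s\to\infty$, the set of $s\in[1,\bar s]$ for which $\kappa=e^{-s}$ violates*

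$$\Delta^{\pi_{\eta\kappa}}(\kappa)\le(1+\eta+\varepsilon)\Delta(\kappa)$$

*has Lebesgue measure $O(\log\bar s)$.*

*Proof.* Put $f(s)=\log(e^s\Delta(e^{-s}))$ and $a=\log(1/\eta)$. By (2), $f$ is non-decreasing. By Lemma 1(c), $-C\le f(s)\le\log s+C$. Once $\eta\kappa\le b$, Theorem 1 gives

$$\frac{\Delta^{\pi_{\eta\kappa}}(\kappa)}{\Delta(\kappa)}\le(1+\eta)\,e^{f(s+a)-f(s)}. \tag{7}$$

The integral of $f(s+a)-f(s)$ over $[1,\bar s]$ is at most $a(f(\bar s+a)-f(1))=O(\log\bar s)$. Markov's inequality completes the proof. ∎

## 5 Asymptotic Results

### 5.1 Finite Markov chains

Suppose that Assumption A holds, and let $q$ bound the total jump rate from every state. Let $\bar r_d(j)$ be the largest wear rate reachable from $j$ in at most $d$ jumps. Define

$$\gamma_d(j)=\frac1{\log\dfrac{\bar r_d(j)}{\bar r_d(j)-r_j}},\qquad \Gamma(j)=\sum_{d\ge1}\frac{\gamma_d(j)}{d(d+1)},\qquad G=\sum_{k\ge1}\mathbb E_z\big[e^{-\alpha T_k}\Gamma(Z_{T_k})\big],$$

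where $\gamma_d(j)=0$ if $\bar r_d(j)=r_j$.

These quantities have a simple meaning. At margin $y$, a particular sequence of $d$ jumps occurs before failure with probability of order $y^d$. It is therefore worth guarding against only while $y^d>\kappa$.

Put $e_d=1/d$ for $d\le m$, and $e_{m+1}=0$. Since $\bar r_d(j)=\bar r$ for $d\ge m$,

$$\Gamma(j)=\sum_{d=1}^m\gamma_d(j)(e_d-e_{d+1}).$$

The first lemma controls the effect of early replacements on later cycles.

**Lemma 3.** *Under Assumption A, every policy satisfies*

$$\Big|\sum_k\mathbb E\big[e^{-\alpha T_k'}\Gamma(Z_{T_k'})\big]-G\Big|\le CW.$$

*Proof.* By (1), $s_k/\bar r\le T_k-T'_k\le s_k/\underline r$. Given $\mathcal F_{T_k'}$, the chain jumps in $(T_k',T_k]$ with probability at most $C\min\{1,s_k\}$. The $k$th terms of the two sums therefore differ by at most $C\,\mathbb E[e^{-\alpha T_k'}\min\{1,s_k\}]$. On the other hand,

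$$e^{-\alpha\tau_k}-e^{-\alpha T_k}\ge e^{-\alpha T'_k}-e^{-\alpha T_k}\ge c\,e^{-\alpha T_k'}\min\{1,s_k\}.$$

Sum over $k$ and use (2). ∎

Now consider one cycle, with time measured from its start. Put $T=T_1$ and $J=Z_T$. Let $\zeta$ be the last jump time in $(0,T]$, with $\zeta=0$ if there is none, and put $\xi=1-A_\zeta$. The event $\{\xi<y\}$ requires a jump in $(T_{1-y},T_1]$. Its probability is at most $qy/\underline r$, and so

$$\mathbb E\log(1/\xi)\le C. \tag{8}$$

Let $M=1$ if the cycle ends in failure. Otherwise let $M=\max\{\kappa,y_N,p_0,\dots,p_{N-1}\}$. By (3),

$$\mathbb EM\le\kappa+\mathbb Ey_N+2\,\mathbb P(\text{failure}). \tag{9}$$

**Lemma 4.** *Under Assumption A, with $\kappa\le1/2$, the number of inspections in a cycle is almost surely at least*

$$\Gamma(J)\log(1/M)-C\log(1/\xi)-C.$$

*Proof.* We may assume that the cycle does not fail and that $r_J<\bar r$, since otherwise the bound is negative. Then every $h_n\le1/\underline r$.

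Suppose that a step starts in state $j$ with margin $y$, and that $s=h-y/\bar r_d(j)>0$, where $d\le m$. Choose a path of at most $d$ jumps from $j$ to a state with rate $\bar r_d(j)$. With probability at least $cs^d$, the chain makes exactly these jumps before time $s/2$ and no others before $h$. On this event the wear exceeds $y$. Since $p_n\le M$, it follows that

$$h_n\le\frac{y_n}{\bar r_d(Z_{t_n})}+CM^{1/d},\qquad 1\le d\le m. \tag{10}$$

Let $K\ge1$ be a large constant. If $\xi\le KM^{1/m}$, the lemma is trivial after enlarging $C$. Otherwise $\xi>y_N$, so there is a first epoch $t_{n_1}$ after $\zeta$. We have $\zeta-t_{n_1-1}\ge(y_{n_1-1}-\xi)/\bar r$. Using (10) with $d=m$, we obtain $t_{n_1}-\zeta\le\xi/\bar r+CM^{1/m}$. Hence, for $K$ large,

$$\xi':=y_{n_1}\ge(1-r_J/\bar r)\xi-CM^{1/m}\ge c\xi .$$

From $t_{n_1}$ onward the rate is $r_J$. Put $\rho_d=1-r_J/\bar r_d(J)$. Then (10) gives $y_{n+1}\ge\rho_dy_n-CM^{e_d}$. Iterating,

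$$y_{n+l}\ge\rho_d^{\,l}\,y_n-C_1M^{e_d},\qquad n_1\le n<n+l\le N. \tag{11}$$

We apply (11) successively for $d=m,m-1,\dots,1$, starting from $n=n_1$. Suppose that the current index $n$ satisfies $y_n\ge\xi'M^{e_{d+1}}$, as $n_1$ does for $d=m$. Set

$$l_d=\max\left\{0,\ \left\lfloor\gamma_d(J)\log\frac{\xi'M^{e_{d+1}-e_d}}{C_1+2}\right\rfloor\right\}.$$

If $l_d>0$, then (11) keeps the margin at least $2M^{e_d}>y_N$ for the next $l_d$ steps. The cycle cannot end during them, and $y_{n+l_d}\ge\xi'M^{e_d}$. If $l_d=0$, this last inequality holds trivially. We may therefore continue from $n+l_d$ with $d-1$ in place of $d$. It follows that $N\ge\sum_dl_d$, which gives the stated bound. ∎

**Theorem 2.** *Under Assumption A, as $\kappa\to0$,*

$$\Delta(\kappa)=G\,\kappa\log(1/\kappa)+O(\kappa).$$

*This is attained by the policy that replaces when $y\le\kappa$ and otherwise waits*

$$\frac{y}{\bar r_{d(y)}(j)},\qquad d(y)=\max\{d\le m:\ y^d>\kappa\}, \tag{12}$$

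*at margin $y$ in state $j$. If the rates $r_j$ are distinct, then $\widetilde\Delta(\kappa)$ has the same expansion.*

*Proof. Lower bound.* Fix $\beta>0$. We have $\log(1/M)=\Lambda-\log(M/\kappa)$, and

$$\kappa\,\Gamma(J)\log(M/\kappa)\le\beta M/2+C_\beta\kappa.$$

Lemma 4, (8) and (9) now give, for one cycle,

$$\kappa\,\mathbb E\big[e^{-\alpha T}N_1\big]+\beta\big(\mathbb ED_1+\mathbb P(\text{failure})\big)\ge\kappa\Lambda\,\mathbb E\big[e^{-\alpha T}\Gamma(J)\big]-C_\beta\kappa .$$

Apply this to cycle $k$ conditionally on $\mathcal F_{\tau_{k-1}}$, multiply by $e^{-\alpha\tau_{k-1}}$, and sum over $k$. The first terms sum to at most $\kappa I$. Since $\tau_k-\tau_{k-1}\le1/\underline r$, Lemma 1(a) lets us choose $\beta$ so that the second terms sum to at most $W/2+bF$. By Lemma 3,

$$\kappa I+W/2+bF\ge\kappa\Lambda(G-CW)-C\kappa(1+R).$$

Here $R=(V_0+W)/c_1$. For small $\kappa$, the multiples of $W$ on the right total at most $W/2$. Hence every policy has excess at least $G\kappa\Lambda-C\kappa$.

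*Upper bound.* Policy (12) is cautious, and $d(y)=d$ exactly when $y\in(\kappa^{e_d},\kappa^{e_{d+1}}]$.

A step with $d(y)=m$ cannot fail. A step with $d(y)=d<m$ can fail only if the chain makes at least $d+1$ jumps within time $y/\underline r$. This has probability at most $Cy^{d+1}$. The margins in this range decrease geometrically and satisfy $y^{d+1}\le\kappa$. By (3), each cycle fails with conditional probability at most $C\kappa$, so $F\le C\kappa$.

At most $1+C\log(1/\xi)$ steps start before $\zeta$. From $\zeta$ onward, a step with $d(y)=d$ multiplies the margin by $1-r_J/\bar r_d(J)$. There are at most $1+\gamma_d(J)(e_d-e_{d+1})\Lambda$ such steps. Thus

$$N\le\Gamma(J)\Lambda+C\log(1/\xi)+C.$$

By (4), (8), Lemma 3 and $W\le C\kappa$, we get $I\le G\Lambda+C$. The upper bound follows from (2).

*Hidden environment.* At each inspection, compute the average wear rate over the last step. If it equals some $r_j$, use (12) with that $j$. Otherwise, and at the start of each cycle, wait $y/\bar r$.

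Given any nonempty sequence of jumps in a step, the jump times have a joint density. Because the rates are distinct, the wear is a nonconstant affine function of these times and has no atoms. Almost surely, then, the policy names a state only when no jump has occurred, and it names the correct one.

The bound on $F$ is unchanged. The policy agrees with (12) at all epochs from $\zeta$ onward except possibly the first, so the bound on $N$ increases by at most one. ∎

### 5.2 Diffusions

We first collect the estimates needed under Assumption B. The standard tools used in the proof can be found in [7, 13].

**Lemma 5.** *Let $K\subset S$ be compact, $\underline r<v<\bar r$, $0<h\le1/\underline r$ and $0<\delta<1$.*

*(a) For all $z\in S$ and $L>0$, we have $\mathbb P_z(\sup_{t\le h}|Z_t-z|>L\sqrt h)\le Ce^{-cL^2}$.*

*(b) For $z\in K$, we have $\mathbb P_z(A_h>vh)\ge e^{-C/h}$.*

*(c) For $z\in K$, $a\in\mathbb R$ and every measurable function $\varphi$,*

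$$\mathbb P_z\big(|A_h-a|\le\delta h^{3/2}\big)\le C(\delta+\sqrt h),\qquad \mathbb P_z\big(|Z_h-\varphi(A_h)|\le\delta\sqrt h\big)\le C(\sqrt\delta+\sqrt h).$$

*The constants in (b) and (c) may depend on $K$ and $v$. In addition, the distribution of $A_t$ has no atoms for any $t>0$.*

*Proof.* Part (a) follows from the exponential martingale inequality, because the coefficients are bounded.

Choose $v'\in(v,\bar r)$ and a compact interval $K'\subset S$ whose interior contains $K$ and $v'$. Extend the coefficients from $K'$ to $\mathbb R$ so that they are bounded with bounded derivatives and $\sigma$ is bounded away from zero. The modified process agrees with $Z$ until it leaves $K'$.

By the Lamperti transformation, the modified process is $g(Y_t)$, where $c\le g'\le C$ and $Y$ has unit diffusion coefficient and bounded drift. By Girsanov's theorem, the law of $Y$ on $[0,h]$ is equivalent to the law $\mathbb P^0$ of Brownian motion from the same point. Both densities have second moment at most $e^{Ch}$. The two laws are therefore within $C\sqrt h$ in total variation. By the Cauchy–Schwarz inequality, $\mathbb P(E)\ge c\,\mathbb P^0(E)^2$ for every event $E$.

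For (b), let $w$ move linearly from $g^{-1}(z)$ to $g^{-1}(v')$ during $[0,\varepsilon h]$ and then stay constant. For a small fixed $\varepsilon$, the event $\sup_{t\le h}|Y_t-w_t|<\varepsilon$ keeps $g(Y)$ in $K'$ and forces $A_h>vh$. By the Cameron–Martin formula and symmetry, its $\mathbb P^0$-probability is at least

$$\exp\Big(-\tfrac12\int_0^h\dot w_t^2\,dt\Big)\,\mathbb P\Big(\sup_{t\le1/\underline r}|B_t|<\varepsilon\Big)\ge e^{-C/h}.$$

For (c), the process leaves $K'$ by time $h$ with probability at most $C\sqrt h$. It thus suffices to work under $\mathbb P^0$. Write

$$Y_{hs}=Y_0+\sqrt h\,\big(\omega_1s+\omega_2\min\{s,1-s\}+\widetilde B_s\big),\qquad0\le s\le1,$$

where $\omega_1$, $\omega_2$ and $\widetilde B$ are independent, the $\omega_i$ are standard normal, and $\widetilde B_1=0$.

The endpoint $g(Y_h)$ depends only on $\omega_1$, with derivative at least $c\sqrt h$. Given $\omega_1$ and $\widetilde B$, the integral $A_h$ increases in $\omega_2$ with derivative at least $ch^{3/2}$. Hence $A_h$ has a density bounded by $Ch^{-3/2}$, which gives the first estimate. Likewise $(Z_h,A_h)$ has a density bounded by $Ch^{-2}$.

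By Markov's inequality, $|A_h-zh|>\delta^{-1/2}h^{3/2}$ has probability at most $C\sqrt\delta$. The rest of the second event corresponds to a planar set of area at most $4\sqrt\delta\,h^2$. This gives the second estimate.

The same argument gives $A_t$ a density for the modified process, for any $t>0$. Letting $K'$ increase to $S$ proves the last claim. ∎

For $v\in S$ and $p>1$, define

$$\gamma(v)=\frac1{\log\dfrac{\bar r}{\bar r-v}},\qquad G_p=\sum_{k\ge1}\mathbb E_z\Big[e^{-\alpha T_k}\Big(\gamma(Z_{T_k})+\frac1{\log p}\Big)\Big].$$

The function $\gamma$ is bounded and continuous. The two terms of $G_p$ correspond to two phases. While the margin exceeds order $1/\Lambda$, the operator must guard against rates near $\bar r$, and the margin shrinks geometrically. Below that level it shrinks superlinearly, with order of convergence $p$.

**Proposition 1.** *Under Assumption B, let a policy be given for each $\kappa$, with excess $O(\kappa\Lambda)$. Then*

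$$\liminf_{\kappa\to0}\frac{I}{\log\Lambda}\ge G_p$$

*with $p=3/2$. If the policies are blind, this holds with $p=(1+\sqrt3)/2$.*

*Proof.* The inspections of cycle $k$ occur by time $T_k$. By Fatou's lemma, it suffices to prove, for fixed $k$ and $\varepsilon>0$, that

$$\mathbb P\big(N_k\ge(\gamma(Z_{T_k})+1/\log p-\varepsilon)\log\Lambda\big)\to1. \tag{13}$$

Since $\tau_k\le k/\underline r$, (2) and Lemma 1(a) show that $\mathbb E(D_1+\dots+D_k)$ and the probability that cycle $k$ fails are both $O(\kappa\Lambda)$. Hence $T_k-T_k'\to0$ in probability. By (3) and Markov's inequality, with probability tending to one the cycle does not fail, $y_N\le\sqrt\kappa$, and every $p_n\le\sqrt\kappa$.

We work on this event. We also suppose that $Z$ stays in a compact interval $K\subset S$ until time $k/\underline r$. This has probability arbitrarily close to one for large $K$.

*Step 1: the geometric phase.* Fix $v\in(\max K,\bar r)$. If $h_n>y_n/v$, then Lemma 5(b) gives $p_n\ge e^{-Cv/y_n}$. For a large constant $C_2$, we therefore have $h_n\le y_n/v$ whenever $y_n\ge C_2/\Lambda$. Each such step satisfies $y_{n+1}\ge(1-\max K/v)y_n$.

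Let $n_0$ be the first index with $y_{n_0}<C_2/\Lambda$. Then $y_{n_0}\ge c/\Lambda$.

Fix a small $y_*>0$, and let $z^*$ be the maximum of $Z$ on $[T_k'-y_*/\underline r,\,T_k']$. For small $\kappa$, the first margin below $y_*$ is at least $cy_*$. Each subsequent step before $n_0$ multiplies the margin by at least $1-z^*/v$. Thus

$$n_0\ge\frac{\log\Lambda-C}{\log\big(v/(v-z^*)\big)},$$

where $C$ depends on $K$, $v$ and $y_*$. By path continuity, $z^*\to Z_{T_k}$ in probability as first $\kappa\to0$ and then $y_*\to0$. Taking $v$ close to $\bar r$ gives the contribution $\gamma(Z_{T_k})$ in (13).

*Step 2: the final phase.* It remains to show that $N-n_0\ge(1/\log p-o(1))\log\Lambda$. Since $1/\log p<4$, only the first $4\log\Lambda$ steps after $n_0$ matter. We may therefore discard, for each of these steps, an event of probability $O(\Lambda^{-1/2})$.

A step that does not fail has $h_n\le y_n/\underline r\le C/\Lambda$. If also $y_{n+1}\le y_n/2$, then $h_n\ge y_n/(2\bar r)$. Apply the first estimate of Lemma 5(c) at time $t_n$, with $a=y_n$ and $\delta=C/\Lambda$. Outside a discarded event,

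$$y_{n+1}\ge\Lambda^{-1}y_n^{3/2}. \tag{14}$$

Put $a_n=\log(1/y_n)$. Then $a_{n+1}\le\frac32a_n+\log\Lambda$ and $a_{n_0}\le C\log\Lambda$. Hence $a_{n_0+l}\le C(3/2)^l\log\Lambda$. Since $a_N\ge\Lambda/2$, the required bound follows for $p=3/2$.

*Step 3: blind policies.* Let $n>n_0$. Given $\mathcal F_{t_{n-1}}$, the ratio $y_n/h_n$ is a function of the wear in step $n-1$. By the second estimate of Lemma 5(c) and by Lemma 5(a), we may assume that

$$\Big|Z_{t_n}-\frac{y_n}{h_n}\Big|>\frac{\sqrt{h_{n-1}}}{\Lambda},\qquad \sup_{t_n\le t\le t_n+h_n}|Z_t-Z_{t_n}|\le\Lambda\sqrt{h_n}. \tag{15}$$

We claim that, for small $\kappa$,

$$y_{n+1}\ge\Lambda^{-4}y_n\sqrt{y_{n-1}}. \tag{16}$$

This is clear if $y_{n+1}>y_n/2$. It follows from (14) if $y_n>\Lambda^{-6}y_{n-1}$.

In the remaining case, $h_{n-1}\ge cy_{n-1}$ and $cy_n\le h_n\le C\Lambda^{-6}y_{n-1}$. The new margin is $h_n$ times the difference between $y_n/h_n$ and the average rate in step $n$. So (15) gives

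$$y_{n+1}\ge h_n\big(\Lambda^{-1}\sqrt{h_{n-1}}-\Lambda\sqrt{h_n}\big)\ge cy_n\big(c\Lambda^{-1}-C\Lambda^{-2}\big)\sqrt{y_{n-1}},$$

which proves (16).

Put $a_n'=a_n+8\log\Lambda$. Then (16) implies $a'_{n+1}\le a'_n+a'_{n-1}/2$. By (14), both $a'_{n_0}$ and $a'_{n_0+1}$ are $O(\log\Lambda)$. The number $p=(1+\sqrt3)/2$ solves $p^2=p+1/2$, so $a_{n_0+l}\le Cp^l\log\Lambda$. We conclude as in Step 2. ∎

**Theorem 3.** *Under Assumption B, as $\kappa\to0$,*

$$\Delta(\kappa)\sim G_{3/2}\,\kappa\log\log(1/\kappa),\qquad \widetilde\Delta(\kappa)\sim G_{(1+\sqrt3)/2}\,\kappa\log\log(1/\kappa).$$

*Both are attained by replacing when $y_n\le\kappa$ and otherwise waiting*

$$h_n=\frac{y_n}{\min\{\bar r,\ \hat z_n+L\sqrt{\hat y_n}\}},\qquad L=C_3\sqrt\Lambda, \tag{17}$$

*where $C_3$ is a sufficiently large constant. In the observed case, $(\hat z_n,\hat y_n)=(Z_{t_n},y_n)$. In the blind case, $h_0=1/\bar r$, and for $n\ge1$ we take $\hat z_n=(y_{n-1}-y_n)/h_{n-1}$ and $\hat y_n=y_{n-1}$.*

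*Proof.* The lower bounds follow from Lemma 1(c) and Proposition 1, applied to policies within $\kappa$ of the infimum.

Policy (17) is cautious. Call a cycle *good* if, for every $n<N$, the oscillation of $Z$ on $[t_n,t_n+y_n/\underline r]$ is at most $L\sqrt{y_n}$. There are at most $C\Lambda$ steps. By Lemma 5(a), for $C_3$ large, a cycle is not good with conditional probability at most $C\Lambda\kappa^2\le C\kappa$.

Suppose that cycle $k$ is good. Each of these intervals contains $[t_n,T_k']$, so

$$|Z_t-\hat z_n|\le L\sqrt{\hat y_n},\qquad t_n\le t\le T_k'.$$

The rate therefore never exceeds the denominator in (17), and the unit does not fail. Moreover,

$$y_{n+1}\le\frac{2L}{\underline r}\,y_n\sqrt{\hat y_n}. \tag{18}$$

The first step of the blind policy is exempt from (18), and it cannot fail. It follows that $F\le C\kappa$, and that cycles which are not good contribute $O(\kappa\Lambda)$ to $I$.

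Put $u_n=(2L/\underline r)^2y_n$. By (18), $u_{n+1}\le u_n^{3/2}$ in the observed case, and $u_{n+1}\le u_n\sqrt{u_{n-1}}$ in the blind case. Once $u_n\le1/e$, induction gives $\log(1/u_{n+l})\ge p^{l-1}$ for the corresponding $p$. The cycle then ends within $\log\Lambda/\log p+C$ further steps.

The condition $u_n\le1/e$ has the form $y_n\le c/\Lambda$. By Lemma 1(b), it is reached within $C\log\Lambda$ steps. For a sharper count, fix $y_*>0$, and let $z_*$ be the minimum of $Z$ on $[T_k'-y_*/\underline r,\,T'_k]$. Below $y_*$, each step multiplies the margin by at most $1-z_*/\bar r$. The condition is therefore reached within $\gamma(z_*)\log\Lambda+C_{y_*}$ steps.

Since $T_k-T_k'\le k\kappa/\underline r$, we may let $\kappa\to0$ and then $y_*\to0$ to obtain

$$\limsup_{\kappa\to0}\frac{N_k\mathbf 1\{\text{good}\}}{\log\Lambda}\le\gamma(Z_{T_k})+\frac1{\log p}\quad\text{a.s.}$$

The ratio on the left is uniformly bounded, and $e^{-\alpha T'_k}\le e^{-\alpha k/(2\bar r)}$. By (4) and the reverse Fatou lemma, $\limsup I/\log\Lambda\le G_p$. Finally, $W+bF=O(\kappa)$. ∎

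These results also show that the constant in Theorem 1 cannot be lowered for the balanced rule.

**Corollary 2.** *Under Assumption B, for each fixed $\eta\in(0,1]$,*

$$\lim_{\kappa\to0}\frac{\Delta^{\pi_{\eta\kappa}}(\kappa)}{\Delta(\kappa)}=1+\eta.$$

*Proof.* Theorems 1 and 3 show that the upper limit is at most $1+\eta$. By Lemma 5, $T_y$ has no atoms, so both inequalities in (5) are equalities. Summing over steps gives $bF\ge\eta\kappa I$. The excess is thus at least $(1+\eta)\kappa I$. By Proposition 1 and Theorem 3, $\kappa I\ge(1-o(1))\Delta(\kappa)$. ∎

## 6 Numerical Examples

**Example 1.** Take the first environment of [14], a birth-death chain on eight states with $r_j=j/2$. Here $\bar r_d(j)=\min\{j+d,8\}/2$. The table compares $\Gamma(j)$ with the corresponding coefficient $\gamma_8(j)$ for the risk-free rule that always waits $y/\bar r$.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
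|---|---|---|---|---|---|---|---|---|
| $\Gamma(j)$ | 3.05 | 1.66 | 1.18 | 0.92 | 0.75 | 0.62 | 0.48 | 0 |
| $\gamma_8(j)$ | 7.49 | 3.48 | 2.13 | 1.44 | 1.02 | 0.72 | 0.48 | 0 |

The coefficient is largest when the unit ends its life in the mildest state, because the rate then has the most room to rise. It depends on which transitions are possible, but not on their intensities or on $c_1$ and $c_2$. The intensities enter $G$ only through the law of $(T_k,Z_{T_k})$.

**Example 2.** Under Assumption B, Theorem 3 gives the value of observing the environment:

$$\widetilde\Delta(\kappa)-\Delta(\kappa)\sim\left(\frac1{\log\frac{1+\sqrt3}2}-\frac1{\log\frac32}\right)\frac{V_0}{c_1}\,\kappa\log\log(1/\kappa).$$

The constant in parentheses is about $3.21-2.47=0.74$, whatever the drift and volatility. In Example 1, the same information is worth only $O(\kappa)$.

## 7 Conclusions

With costly inspections, the optimal policy must choose a waiting time in every state. For bounded positive wear rates, an observed Markov environment and $\kappa\le c_2-c_1$, we have shown that this choice can be made by a single quantile formula while losing at most a factor of two in the excess cost. For small inspection costs, the minimum excess depends on how the environment moves. It is of order $\kappa\log(1/\kappa)$ for finite chains with $G>0$, and of order $\kappa\log\log(1/\kappa)$ for the diffusions of Assumption B. In both cases we have identified the leading constant and a policy that attains it.

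Theorem 1 holds at every admissible value of $\kappa$. Theorems 2 and 3 are limit statements, and we make no claim about their accuracy at moderate costs. Our proof of Theorem 1 does not cover hidden environments, since there the schedule affects what is learned. Extending the guarantee to that case remains open, as do noisy readings, inspections that take time, and unbounded wear rates.
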